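# Feasible and rate-optimal estimation of the correlation in bivariate Brownian semistationary processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the stochastic correlation between the noises driving two Brownian semistationary processes, from $n$ observations on a fixed time interval and without knowing either kernel. The estimator is consistent and satisfies a feasible central limit theorem over a nonparametric class containing all convex kernels and all Gamma kernels. No scaling law is assumed, and volatility and correlation may depend on the driving noises. We also determine the cost of not knowing the kernels. Over convex kernels of roughness $H\in[0,\frac12]$ the minimax rate is $n^{-(2H+1)/5}$, and one data-driven estimator attains it for every $H$.

## 1 Introduction

This article asks how well the correlation between the noises driving two non-semimartingales can be estimated when the kernels of the processes are unknown.

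For continuous semimartingales, the realised covariation estimates the quadratic covariation at rate $n^{-1/2}$ (Barndorff-Nielsen and Shephard, 2004). Granelli and Veraart (2017) considered instead a pair of Brownian semistationary processes
$$X^j_t=\int_{-\infty}^t g_j(t-u)\sigma^j_u\,dW^j_u,\qquad d\langle W^1,W^2\rangle_u=\rho_u\,du .$$
They proved that the suitably scaled realised covariation converges to $\int_0^t\sigma^1_u\sigma^2_u\rho_u\,du$. The scaling factor depends on both kernels, so the estimator is infeasible, and their conclusion leaves this problem open. Their central limit theorem (Granelli and Veraart, 2019) involves the kernels in the same way. Dividing by the realised variances does not help, because the result is the correlation multiplied by another unknown function of the kernels.

Such processes were introduced for turbulence by Barndorff-Nielsen and Schmiegel (2009) and are also used for energy prices and volatility. In these applications the kernels are not known, and there have been several responses. Barndorff-Nielsen, Pakkanen and Schmiegel (2014) and Passeggeri and Veraart (2019) study ratio statistics. These recover the time profile of volatility or covolatility, but not the level of $\rho$. Li, Pakkanen and Veraart (2023) raise the feasibility question again for semicovariances. Murray et al. (2020) estimate the univariate scaling factor parametrically or from a growing time span. A growing span also allows kernel estimation (Brockwell, Ferrazzano and Klüppelberg, 2013). Under power-law scaling, correlation parameters are estimated by Amblard and Coeurjolly (2011), Achard and Gannaz (2021), Dugo, Giorgio and Pigato (2024) and Bibinger, Yu and Zhang (2025). We know of no earlier consistent estimator of $\rho$ on a fixed interval for a class of kernels without scaling, and of no lower bound for this problem.

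We construct such an estimator, prove a feasible central limit theorem, and find the minimax rate over convex kernels. The construction compares the two series in narrow frequency bands. In each band the kernels act as unknown complex numbers. Their moduli cancel on normalisation, and their arguments are recovered from the two marginal spectra by the gain–phase relation of Bode (1945). This is a version of correlating prewhitened series (Haugh, 1976), and it uses local Fourier statistics in the spirit of Bibinger and Reiß (2014). The lower bound comes from aliasing, whose role in identification is discussed by Hansen and Sargent (1983).

Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 concludes, Section 5 contains the proofs, and Appendix A collects background results.

## 2 The setting

Let $(\Omega,\mathscr F,(\mathscr F_t),\mathbb P)$ be a complete filtered probability space carrying two independent $\mathscr F_t$-Brownian measures $W$ and $\tilde W$ on $\mathbb R$.

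**Definition 2.1.** Let $g_1,g_2\in L^2(0,\infty)$ be real functions, extended by zero. Let $\sigma^1,\sigma^2>0$ and $\rho\in[-1,1]$ be adapted càdlàg processes. Set
$$dM^1=\sigma^1dW,\qquad dM^2=\sigma^2\big(\rho\,dW+\sqrt{1-\rho^2}\,d\tilde W\big),\qquad X^j_t=\int_{-\infty}^tg_j(t-u)\,dM^j_u .$$
If $\sigma^1=\sigma^2=1$, we call $X=(X^1,X^2)$ a bivariate moving average.

We observe $X$ at the times $t_l=l/n$, $0\le l\le n$. Throughout, $K\ge1$ is a constant that the estimators do not use.

**Assumption 2.1.** $\sup_{t\le1}\mathbb E(\sigma^j_t)^4\le K$ for $j=1,2$.

### 2.1 Integrated correlation

Define $c$ by $d\langle M^j,M^k\rangle_t=c^{jk}_tdt$, and put
$$\Sigma_t=\int_0^tc_u\,du,\qquad V_j=\Sigma_1^{jj},\qquad C^{jk}_t=\frac{\Sigma^{jk}_t}{\sqrt{V_jV_k}} .$$
A constant factor can be moved between $g_j$ and $\sigma^j$ without changing $X$, so this normalisation is unavoidable. It does not affect the correlation, since $C$ determines $\rho$. For a moving average, $C^{12}_t=\int_0^t\rho_u\,du$.

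We measure the regularity of $c$ by
$$\omega_n=\frac1n\sum_{l=1}^n\ \sup_{u,v\in[t_{l-1},t_l)}|c_u-c_v| .$$
Always $\omega_n\to0$ almost surely. If $c$ has finite $p$-variation, then $\omega_n=O(n^{-1/p})$. This covers Hölder paths and, with any $p>2$, semimartingales with jumps.

### 2.2 Conditions on the kernels

Some condition is necessary. If $g_1$ is supported in $[0,1]$ and $g_2$ in $[2,3]$, then the law on $[0,1]$ of a moving average with constant $\rho$ does not depend on $\rho$. We use a high-frequency version of the 1-regularity of Prüss (1993). Write $G(z)=\int_0^\infty e^{-zx}g(x)\,dx$.

**Definition 2.2.** A kernel $g$ is *$K$-regular* if $\|g\|_{L^2}\le K$, $G(K)\ge e^{-K}$, the functions $G$ and $G'$ extend continuously to $\mathbb D_K=\{\operatorname{Re}z\ge0,\ |z|\ge K\}$, and
$$|zG'(z)|\le K|G(z)|\qquad\text{on }\mathbb D_K .$$

**Assumption 2.2.** The kernels $g_1$ and $g_2$ are $K$-regular.

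By Gronwall's inequality $G$ has no zero in $\mathbb D_K$. Let $\log G$ be the branch that is real on $[K,\infty)$. Then
$$|\log G(z)-\log G(z')|\le K|\log z-\log z'|,\qquad z,z'\in\mathbb D_K. \tag{1}$$

**Example 2.3.** The following kernels are regular for some $K$.

(i) Every nonzero convex $g\in L^2(0,\infty)$, by Lemma A.1.

(ii) Every Gamma kernel $x^\delta e^{-\lambda x}$ with $\delta>-\frac12$ and $\lambda>0$, since $G(z)=\Gamma(\delta+1)(z+\lambda)^{-\delta-1}$.

(iii) Every nonzero square integrable kernel $x^\delta\int e^{-\lambda x}\mu(d\lambda)$ with $\mu\geq0$ on $[0,\infty)$ and $\delta\in(-\frac12,1)$, for instance $x^\delta(1+x)^{-a}$ with $a>\delta+\frac12$. Indeed, for fixed $z$ the numbers $(z+\lambda)^{-\delta-1}$ lie in a sector of opening $(\delta+1)\pi/2<\pi$. Hence $|G(z)|$ is comparable to $\int|z+\lambda|^{-\delta-1}\mu(d\lambda)$, which also controls $|zG'(z)|$.

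**Definition 2.4.** For $H\in[0,\frac12]$, let $\mathcal C_H(K)$ be the set of convex kernels with $\|g\|_{L^2}\le K$, $G(1)\ge1/K$ and $\int_0^\Delta g^2\le K^2\Delta^{2H}$ for $\Delta\le1$.

A convex kernel in $L^2$ is nonnegative and non-increasing. Its variogram $R(\Delta)=\int_{\mathbb R}(g(x+\Delta)-g(x))^2dx$ therefore satisfies
$$\int_0^\Delta g^2\le R(\Delta)\le2\int_0^\Delta g^2. \tag{2}$$
So $H$ is a mean-square Hölder exponent. Every nonzero convex kernel in $L^2$ belongs to some $\mathcal C_0(K)$.

### 2.3 The estimator

Fix a real $w\in C^\infty(\mathbb R)$ supported in $[0,1]$ with $\int w^2=1$. The tuning parameters are integers $B\ge4$ and $L>2B$. Put
$$\varepsilon=B/L,\qquad b_0=\lceil B^{1/8}\rceil,\qquad \xi_b=2\pi bB^2,\qquad w_b(x)=B\,w(B^2x)\,e^{i\xi_bx}.$$
For $b_0\le b\le L$, filter the data and form the realised covariation in band $b$:
$$Z^j_b(t_l)=\frac1n\sum_{r}w_b(t_r)X^j_{t_l-t_r},\qquad \Gamma^{jk}_b(t)=\frac1n\sum_{B^{-2}\le t_l\le t}Z^j_b(t_l)\overline{Z^k_b(t_l)},\qquad P^j_b=\Gamma^{jj}_b(1).$$
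Let $J_a=[a-\frac12,a+\frac12)$ for $a<L$ and $J_L=[L-\frac12,\infty)$. For $B<b\le2B$, estimate the argument of $G_j(i\xi_b)$ by
$$\hat\theta^j_b=\sum_{b_0\le a\le L,\ a\ne b}\kappa_{ba}\log\frac{P^j_a}{P^j_b},\qquad \kappa_{ba}=\frac b\pi\int_{J_a}\frac{dx}{x^2-b^2}.$$
Our estimator of $C$ is
$$\hat C^{jk}_t=\frac1B\sum_{b=B+1}^{2B}\frac{\operatorname{Re}\big[e^{-i(\hat\theta^j_b-\hat\theta^k_b)}\,\Gamma^{jk}_b(t)\big]}{\sqrt{P^j_bP^k_b}} ,$$
set to zero if some $P^j_a$ vanishes. With $I=\lfloor\sqrt B\rfloor$, define spot estimators by
$$\hat c_v=I\big(\hat C_{l/I}-\hat C_{(l-1)/I}\big)\quad\text{for }v\in\big[\tfrac{l-1}I,\tfrac lI\big),\qquad \hat\rho_v=\frac{\hat c^{12}_v}{\sqrt{\hat c^{11}_v\hat c^{22}_v}},$$
where $0/0=0$.

Sampling folds the frequencies above $n$ onto lower ones. The size of this aliasing is
$$\beta_j=\frac1n\int_n^\infty|G_j(i\xi)|^2d\xi,$$
and the tuning has to keep it small.

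**Assumption 2.3.** As $n\to\infty$ we have $B\to\infty$, $B^{7/4}\le L\le B^{9/5}$ and $\xi_L\le n$. Moreover,
$$\beta_j\le K\,|G_j(i\xi_b)|^2\Big(\frac{b+B}L\Big)^2,\qquad b_0\le b\le L,\quad j=1,2. \tag{3}$$

**Example 2.5.** After enlarging $K$, condition (3) holds for large $n$ in the following cases.

(i) The kernels are any regular ones and $B=n^{o(1)}$. Indeed $\beta_j=O(1/n)$, while by (1) the right side of (3) is at least a fixed negative power of $B$.

(ii) The kernels lie in $\mathcal C_H(K)$ and $\xi_L\le n^{H+1/2}$. This follows from Lemma A.1.

(iii) The kernels are Gamma kernels with $\delta\ge0$. Here $\beta_j/|G_j(i\xi_b)|^2=O((\xi_b/n)^2)$, so $\xi_L\le n$ suffices.

## 3 Results

### 3.1 Weak law of large numbers

**Theorem 3.1.** Under Assumptions 2.1–2.3, for every $t\in[0,1]$,
$$\hat C_t-C_t=O_{\mathbb P}\big(B^{-3/2}+\varepsilon\omega_n\big). \tag{4}$$
Moreover, uniformly on $[0,1]$ in probability,
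$$\hat C_t\to C_t\qquad\text{and}\qquad\int_0^t\hat\rho_u\,du\to\int_0^t\rho_u\,du .$$

By Example 2.5(i), a single estimator, say with $B=\lceil\log n\rceil$ and $L=\lfloor B^{9/5}\rfloor$, is consistent for all pairs of regular kernels.

### 3.2 Feasible central limit theorem

Let $\bar c^{jk}=c^{jk}/\sqrt{V_jV_k}$. For fixed $t\in(0,1]$ put
$$\Lambda_u=\frac12\begin{pmatrix}-C^{12}_t&1_{\{u\le t\}}\\1_{\{u\le t\}}&-C^{12}_t\end{pmatrix},\qquad \mathcal V_t=2\int_0^1\operatorname{tr}\big[(\Lambda_u\bar c_u)^2\big]\,du .$$
Define $\hat{\mathcal V}_t$ in the same way from $\hat C^{12}_t$ and $\hat c$.

**Theorem 3.2.** Suppose that Assumptions 2.1–2.3 hold, that $L/B^{7/4}\to\infty$ and that $\omega_n=O_{\mathbb P}(B^{-3/4})$. Then
$$\sqrt{2B^3}\,\big(\hat C^{12}_t-C^{12}_t\big)\to\sqrt{\mathcal V_t}\;\mathcal N\quad\text{stably in law},$$
where $\mathcal N$ is standard normal and independent of $\mathscr F$. Also $\hat{\mathcal V}_t\to\mathcal V_t$ in probability. In particular, if $|\rho|<1$, then
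$$\sqrt{2B^3/\hat{\mathcal V}_t}\,\big(\hat C^{12}_t-C^{12}_t\big)\to N(0,1)\quad\text{in law}.$$

The kernels do not appear in the limit. It is the limit one would get from the realised correlation of $2B^3$ increments of the unobserved martingale $M$. For constant $c$ we have $\mathcal V_1=(1-\rho^2)^2$.

Since $B^{15/4}\le n$, the condition on $\omega_n$ holds whenever $\omega_n=O_{\mathbb P}(n^{-1/5})$. If $B=n^{o(1)}$, it holds for Hölder paths of any exponent.

### 3.3 The optimal rate of convergence

For convex kernels the tuning can be chosen from the data. Take $L=\lceil B^{7/4}\rceil$, and let $\mathcal B_n$ be the set of powers of two $B\ge4$ with $\xi_L\le n$. Write $P^j(B)$ for the statistic $P^j_B$ computed with parameter $B$. Put $\mathrm{RV}_j=\sum_{l=1}^n(X^j_{t_l}-X^j_{t_{l-1}})^2$ and
$$\hat B=\max\big\{B\in\mathcal B_n:\ B^{-3/2}P^j(B)\ge n^{-2}\mathrm{RV}_j\ \text{ for }j=1,2\big\},$$
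with $\hat B=4$ if the set is empty. Let $\tilde C$ be the estimator $\hat C$ with $B=\hat B$.

Let $\mathcal P_H(K)$ be the class of models that satisfy Assumption 2.1 and have $g_j\in\mathcal C_H(K)$, $V_j\ge1/K$ and $\mathbb E\,\omega_n\le Kn^{-1/5}$ for all $n$.

**Theorem 3.3 (Adaptive upper bound).** For all $H\in[0,\frac12]$, $K\ge1$ and $t\in[0,1]$,
$$\lim_{A\to\infty}\ \limsup_{n\to\infty}\ \sup_{\mathcal P_H(K)}\mathbb P\Big(|\tilde C^{12}_t-C^{12}_t|>A\,n^{-(2H+1)/5}\Big)=0 .$$

**Theorem 3.4 (Lower bound).** There is an absolute constant $a>0$ such that, for all $H\in[0,\frac12]$ and $K\ge8$,
$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup\ \mathbb P\Big(|T_n-\rho|\ge a\,n^{-(2H+1)/5}\Big)\ge\frac13 .$$
The infimum is over all estimators. The supremum is over bivariate moving averages with kernels in $\mathcal C_H(K)$ and constant $\rho\in[\frac14,\frac12]$.

These moving averages belong to $\mathcal P_H(K)$ and have $C^{12}_1=\rho$. So $n^{-(2H+1)/5}$ is the minimax rate, and stochastic volatility and leverage do not slow it. By Example 2.5(ii), Theorem 3.2 gives confidence intervals whose length exceeds this rate by an arbitrarily slowly diverging factor.

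**Remark 3.5.** At frequency $s$ the sampling error is of order $s^{-1/2}$ and the aliasing bias is at most of order $s^2n^{-2H-1}$. Balancing the two gives the rate. The aliased part of the spectrum is nearly flat, so one might hope to subtract it, as is done with microstructure noise. There the optimal rate is $n^{-1/4}$ (Gloter and Jacod, 2001). For $H=0$ the rate here is only $n^{-1/5}$, so no such correction can work uniformly over unknown kernels.

**Remark 3.6.** The least favourable kernels depend on $n$, and for particular kernels $\tilde C$ converges faster. For Gamma kernels with $\delta_1,\delta_2\in(-\frac12,0]$, equation (12) below gives the rate $n^{-(2H+1)/(4H+3)}$, where $H=\frac12+\min(\delta_1,\delta_2)$. We do not claim that this is optimal within the parametric family.

## 4 Conclusion

The stochastic correlation of a bivariate Brownian semistationary process can be recovered from one discretely observed path on a fixed interval, with no model for the kernels. Over convex kernels the price is a polynomial loss in the rate, which Theorems 3.3 and 3.4 determine exactly.

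The results have some limits. Regularity and the regular variation conditions of Granelli and Veraart (2017) both cover the Gamma kernels, but we do not claim that the first class contains the second. Adaptivity is proved only for convex kernels. Under stochastic volatility, the rates concern $C^{12}$, while for $\int_0^t\rho_u\,du$ we prove consistency only. The exact minimax constant remains open.

## 5 Proofs

### 5.1 Proof of Theorem 3.1

#### 5.1.1 Notation and preliminary remarks

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb R)$, and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. The Fourier transform is $\hat\phi(\xi)=\int e^{-i\xi x}\phi(x)dx$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $K$ and $w$, and $B$ is large. We often use $B^{-4/5}\le\varepsilon\le B^{-3/4}$.

The proof of (4) allows the model to change with $n$, provided that $K$ is fixed, $1/V_j$ is tight and $\omega_n\to0$ in probability.

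For $\phi,\psi\in L^2(0,\infty)$ put
$$\mathcal K_t(u,v)=\frac1n\sum_{B^{-2}\le t_l\le t}\phi(t_l-u)\overline{\psi(t_l-v)} .$$
By Itô's product formula,
$$\frac1n\sum_{B^{-2}\le t_l\le t}\int\phi(t_l-u)\,dM^j_u\ \overline{\int\psi(t_l-v)\,dM^k_v}=\int\mathcal K_t(v,v)c^{jk}_v\,dv+N^{jk}_t(\phi,\psi).$$
Here $N^{jk}_t(\phi,\psi)$ is the sum of the iterated integrals of $\mathcal K_t$ over $\{u<v\}$ and $\{v<u\}$.

The Burkholder–Davis–Gundy and Minkowski inequalities give $\|\int\phi\,dM^j\|_4\lesssim\|\phi\|$. By Itô's isometry and Cauchy–Schwarz, the $L^2(\Omega)$ norm of an iterated integral is therefore at most a constant times the $L^2(\mathbb R^2)$ norm of its kernel.

Let $\mathcal A_\phi:\ell^2\to L^2$ be the operator $(a_l)_{1\le l\le n}\mapsto n^{-1/2}\sum_la_l\phi(t_l-\cdot)$, and let $\|\phi\|_*$ be its norm. Its Hilbert–Schmidt norm is $\|\phi\|$. Together with Plancherel's theorem this gives
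$$\|\phi\|_*\le\|\phi\|,\qquad\|\phi\|_*^2\le\operatorname*{ess\,sup}_\xi\sum_{m\in\mathbb Z}|\hat\phi(\xi+2\pi mn)|^2 .$$
Since $\mathcal K_t$ is the kernel of $\mathcal A_\phi\Pi\mathcal A_\psi^*$ for a coordinate projection $\Pi$,
$$\|N^{jk}_t(\phi,\psi)\|_2\lesssim\min\big(\|\phi\|_*\|\psi\|,\ \|\phi\|\,\|\psi\|_*\big). \tag{5}$$
Note that $\|w_b\|=1$ and $\|w_b\|_*\lesssim1/B$.

#### 5.1.2 The filtered processes

We have $Z^j_b(t_l)=G_j(i\xi_b)\int h^j_b(t_l-u)\,dM^j_u$, where
$$h^j_b(x)=\frac1{nG_j(i\xi_b)}\sum_rw_b(t_r)g_j(x-t_r).$$
We drop $j$ when it plays no role, and put $\alpha_b^2=\beta/|G(i\xi_b)|^2$.

**Lemma 5.1.** Let $b_0\le b\le L$. Without assuming (3),
$$1-O(1/b)\le\|h_b\|^2\le1+O(1/b+\alpha_b^2),\qquad\|h_b-w_b\|\lesssim1/b+\alpha_b .$$
If (3) holds, then also $\|h_b\|_*\lesssim1/B$ and $\|(x\wedge1)h_b\|\lesssim B^{-2}$.

*Proof.* By Poisson summation, $\hat h_b(\xi)=p(\xi)G(i\xi)/G(i\xi_b)$, where $p(\xi)=\sum_m\hat w_b(\xi+2\pi mn)$. Put $d(\xi)=1+|\xi-\xi_b|/B^2$. Since $\hat w$ is a Schwartz function and $\xi_b\le n$, for every fixed $N$ we have
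$$B|p|+B^3|p'|\lesssim d^{-N}\qquad\text{on }[-\pi n,\pi n].$$
For the same reason $\|p1_{[-\pi n,\pi n]}-\hat w_b\|\lesssim1/b$. We consider three ranges of frequencies.

*The range $K\le|\xi|\le\pi n$.* For some $N_0$ depending on $K$,
$$\Big|\frac{G(i\xi)}{G(i\xi_b)}-1\Big|+B^2\Big|\frac{G'(i\xi)}{G(i\xi_b)}\Big|\lesssim\frac{d(\xi)^{N_0}}b .$$
If $|\xi-\xi_b|\le\xi_b/2$, this is immediate from (1) and Definition 2.2. Otherwise $d(\xi)\ge b\ge B^{1/8}$. Then $B$, $b$, $|\xi|$ and $\xi_b$ are all bounded by powers of $d(\xi)$, and (1) applies again. So on this range $\hat h_b-p$ has $L^2$ norm $O(1/b)$.

*The range $|\xi|\le K+1$.* Here $d\gtrsim B^{1/8}$. Also $|G(i\xi_b)|\gtrsim B^{-4K}$ and $\|g\|\le K$. Taking $N$ large, both $p$ and $\hat h_b$ have $L^2$ norm $O(B^{-2})$ on this range.

*The range $|\xi|>\pi n$.* By (1), we may compare each term below with an average over a period, and obtain
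$$\sum_{m\ne0}|G(i(\xi+2\pi mn))|^2\lesssim\beta\qquad\text{for }|\xi|\le\pi n.$$
As $p$ is periodic, $\hat h_b$ has $L^2$ norm $O(\alpha_b)$ on this range.

The first two claims follow by Plancherel's theorem. Now assume (3), so that $\alpha_b\lesssim1$. Take a smooth $\chi$ that vanishes on $[-K,K]$ and equals one outside $[-K-1,K+1]$, and define $h^\circ$ by $\hat h^\circ=\chi\hat h_b$. The bounds above, with $|G'(i\xi)|\lesssim|G(i\xi)|/n$ in the third range, give
$$\|h_b-h^\circ\|\lesssim B^{-2},\qquad\sum_m|\hat h^\circ(\xi+2\pi mn)|^2\lesssim B^{-2},\qquad\|(\hat h^\circ)'\|\lesssim B^{-2}.$$
These imply the last two claims. ∎

Put $\delta_b=1/b+(b+B)/L$ and $U^{jk}_b(t)=\Gamma^{jk}_b(t)\big/\big(G_j(i\xi_b)\overline{G_k(i\xi_b)}\big)$.

**Lemma 5.2.** For $b_0\le b\le L$ and $t\in[0,1]$,
$$U^{jk}_b(t)=\langle h^j_b,h^k_b\rangle\Sigma^{jk}_t+N^{jk}_t(h^j_b,h^k_b)+E+F,$$
where $\|N^{jk}_t(h^j_b,h^k_b)\|_2\lesssim1/B$, $\|E\|_2\lesssim B^{-2}$ and $|F|\lesssim\delta_b\omega_n$.

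*Proof.* The bound on $N$ follows from (5). We may assume that $t$ is a grid point, since rounding changes $\Sigma_t$ by $O(1/n)$ in $L^2$. Let $f=h^j_b\overline{h^k_b}$ and $f_n(v)=n^{-1}\sum_{l\in\mathbb Z}f(t_l-v)$. The function $f_n$ has period $1/n$ and mean $\langle h^j_b,h^k_b\rangle$. By Lemma 5.1,
$$\begin{aligned}\int\big|\mathcal K_t(v,v)-f_n(v)1_{[0,t]}(v)\big|dv&\le\int|f(x)|\,\frac1n\sum_l\big|1_{[B^{-2},t]}(t_l)-1_{[x,t+x]}(t_l)\big|\,dx\\&\lesssim\int|f(x)|\,(B^{-2}+x\wedge1)\,dx\lesssim B^{-2}.\end{aligned}$$
By Minkowski's inequality this difference contributes to $E$.

It remains to bound $F=\int_0^t(f_n(v)-\langle h^j_b,h^k_b\rangle)c^{jk}_v\,dv$. The first factor integrates to zero over each grid cell. Hence $|F|$ is at most $\omega_n$ times the mean of $|f_n-\langle h^j_b,h^k_b\rangle|$ over a period. That mean is $O(\delta_b)$, because $\int|f-|w_b|^2|\lesssim\delta_b$ and the periodisation of $|w_b|^2$ equals $1+O(B^2/n)=1+O(1/L)$. ∎

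#### 5.1.3 Convergence of the phases

Let $\theta^j_b=\operatorname{Im}\log G_j(i\xi_b)$.

**Lemma 5.3.** There are events $\Omega_n$ with $\mathbb P(\Omega_n)\to1$ on which $V_j/2\le U^{jj}_a(1)\lesssim V_j$ for all $b_0\le a\le L$, and on which, for $B<b\le2B$,
$$|\hat\theta^j_b-\theta^j_b|\lesssim\varepsilon+\frac{Q^j_b+\varepsilon\omega_n\log B}{V_j}.$$
Here the $Q^j_b$ are random variables with $\|Q^j_b\|_2\lesssim\varepsilon$.

*Proof.* Drop $j$, and let $\zeta_a$ be the term $N+E$ in the expansion of $U_a(1)$. By Chebyshev's inequality, $\max_a|\zeta_a|=O_{\mathbb P}(\sqrt L/B)=o_{\mathbb P}(1)$. Together with $\omega_n\to0$ and Lemmas 5.1 and 5.2, this gives the first claim. On the same event,
$$\big|\log U_a(1)-\log V\big|\lesssim\frac1a+\Big(\frac{a+B}L\Big)^2+\frac{|\zeta_a|+\delta_a\omega_n}V. \tag{6}$$
We have $|\kappa_{ba}|\lesssim B/(|a-b|(a+b))$ for $a<L$, and $|\kappa_{bL}|\lesssim\varepsilon$. Summing over $a\ne b$ gives
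$$\sum|\kappa_{ba}|\lesssim\log B,\quad\sum\frac{|\kappa_{ba}|}a\lesssim\frac{\log B}B,\quad\sum|\kappa_{ba}|\delta_a\lesssim\varepsilon\log B,\quad\sum|\kappa_{ba}|\Big(\frac{a+B}L\Big)^2\lesssim\varepsilon .$$
Put $\ell(x)=\log|G(2\pi iB^2x)|$, so that $\log P_a=2\ell(a)+\log U_a(1)$. Let $Q_b=\sum_a|\kappa_{ba}|(|\zeta_a|+|\zeta_b|)$, which has $L^2$ norm $O(B^{-1}\log B)=O(\varepsilon)$. By (6), $\hat\theta_b$ differs from
$$\theta^*_b=2\sum_{a\ne b}\kappa_{ba}(\ell(a)-\ell(b))$$
by at most the asserted bound.

Finally, Lemma A.2 gives
$$\theta_b=\frac{2b}\pi\int_{K/(2\pi B^2)}^\infty\frac{\ell(x)-\ell(b)}{x^2-b^2}\,dx+O(B^{-2}).$$
We compare this with $\theta^*_b$, using $|\ell(x)-\ell(x')|\le K|\log(x/x')|$. The errors are as follows:

- $O(b_0B^{-1}\log B)$ from the range $x<b_0-\frac12$;
- $O(1/B)$ from $J_b$;
- $O(|\kappa_{ba}|/a)$ from each other $J_a$ with $a<L$;
- $O\big(B\int_{L-1/2}^\infty x^{-2}|\log(x/L)|\,dx\big)=O(\varepsilon)$ from $J_L$.

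Their sum is $O(\varepsilon)$. ∎

#### 5.1.4 Reduction to a martingale

Define
$$D(x)=\frac1B\sum_{b=B+1}^{2B}\cos(2\pi bx),\qquad a_w(x)=\int w(u)w(u+x)\,du,\qquad k_n(x)=D(B^2x)\,a_w(B^2x),$$
and
$$Y^j_v=\int_{v-B^{-2}}^vk_n(v-u)\,dM^j_u,\qquad S^{jk}_t=\int_0^t\big(Y^j_v\,dM^k_v+Y^k_v\,dM^j_v\big).$$
Since $\int_0^1D^2=1/(2B)$, we have $\|S_t\|_2\lesssim B^{-3/2}$.

**Proposition 5.4.** On $\Omega_n$,
$$\hat C^{jk}_t-C^{jk}_t=\frac{S^{jk}_t}{\sqrt{V_jV_k}}-\frac{C^{jk}_t}2\Big(\frac{S^{jj}_1}{V_j}+\frac{S^{kk}_1}{V_k}\Big)+\mathcal R_t,\qquad|\mathcal R_t|\le\mathcal T\,(\mathcal R'_t+\varepsilon\omega_n). \tag{7}$$
Here $\mathcal T$ is tight and does not depend on $t$, and $\sup_t\mathbb E\,\mathcal R'_t\lesssim\varepsilon^2$.

*Proof.* Fix $B<b\le2B$, so that $\delta_b\lesssim\varepsilon$. Put $e_j=h^j_b/\|h^j_b\|$. Then $\|e_j-w_b\|\lesssim\varepsilon$ and $\|e_j\|_*\lesssim1/B$.

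Write $N^{jk}_t=N^{jk}_t(w_b,w_b)$ and $\tilde U^{jk}=U^{jk}_b/(\|h^j_b\|\|h^k_b\|)$. By Lemma 5.2 and (5),
$$\tilde U^{jk}(t)=\langle e_j,e_k\rangle\Sigma^{jk}_t+N^{jk}_t+r^{jk}_t .$$
The term $r^{jk}_t$ is the sum of a variable with $L^2$ norm $O(\varepsilon/B+B^{-2})=O(\varepsilon^2)$ and a variable bounded by $O(\varepsilon\omega_n)$.

The $b$-th summand of $\hat C^{jk}_t$ equals
$$\frac{\operatorname{Re}[e^{-i\varphi}\tilde U^{jk}(t)]}{\sqrt{\tilde U^{jj}(1)\tilde U^{kk}(1)}},\qquad\varphi=(\hat\theta^j_b-\theta^j_b)-(\hat\theta^k_b-\theta^k_b).$$
The errors in shape and phase enter only at second order. Indeed, $\operatorname{Re}\langle e_j,e_k\rangle=1-\frac12\|e_j-e_k\|^2$ and $|\operatorname{Im}\langle e_j,e_k\rangle|\lesssim\varepsilon$, so
$$\operatorname{Re}\big[e^{-i\varphi}\langle e_j,e_k\rangle\big]=1+O(\varphi^2+\varepsilon^2).$$
Also $|(e^{-i\varphi}-1)N^{jk}_t|\le\varphi^2+|N^{jk}_t|^2$.

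On $\Omega_n$ we have $\tilde U^{jj}(1)\gtrsim V_j$, so we may expand the denominator to first order. The summand then equals $C^{jk}_t$, plus the linear expression in (7) with $\operatorname{Re}N$ in place of $S$, plus a remainder. The remainder is at most a fixed polynomial in $V_1,V_2,1/V_1,1/V_2$ times
$$\varphi^2+\varepsilon^2+\sum_{s\in\{t,1\}}\big(|N_s|^2+|r_s|+|r_s|^2\big).$$
By Lemma 5.3 and $\|N_s\|_2\lesssim1/B$, its average over $b$ has the form required of $\mathcal R_t$.

It remains to compare $B^{-1}\sum_b\operatorname{Re}N^{jk}_t(w_b,w_b)$ with $S^{jk}_t$. Both are iterated integrals. Their kernels are $D(B^2(u-v))$ multiplied by, respectively,
$$\frac{B^2}n\sum_{B^{-2}\le t_l\le t}w(B^2(t_l-u))\,w(B^2(t_l-v))\qquad\text{and}\qquad a_w(B^2(u-v))\,1_{[0,t]}(u\vee v).$$
These two factors are bounded, and they vanish unless $|u-v|\le B^{-2}$ and $u\vee v\in[0,t]$. For $u\vee v\in[B^{-2},t-B^{-2}]$ the first is a Riemann sum for the second, with error $O(B^2/n)$. The squared $L^2$ distance between the kernels is therefore $O(B^{-3}(B^{-2}+B^4/n^2))=O(B^{-5})$, which is $O(\varepsilon^4)$. ∎

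*Proof of Theorem 3.1.* Equation (4) follows from (7), since $\varepsilon^2\le B^{-3/2}$. The increments of $\hat C$ are real parts of positive semidefinite Hermitian matrices, so they are positive semidefinite. As $C$ is continuous, pointwise convergence implies uniform convergence. The same observation gives $|\hat\rho|\le1$.

By (7), the largest error at the times $l/I$ is $O_{\mathbb P}(IB^{-3/2}+\varepsilon\omega_n)=o_{\mathbb P}(1/I)$. So $\hat c$ is uniformly within $o_{\mathbb P}(1)$ of the block averages of $\bar c$. These averages are pathwise bounded and converge to $\bar c$ at its continuity points. Hence
$$\int_0^1|\hat c_v-\bar c_v|^2dv\to0\quad\text{in probability}. \tag{8}$$
Since $\sigma^1,\sigma^2>0$, bounded convergence gives $\mathbb E\int_0^1|\hat\rho_v-\rho_v|\,dv\to0$. ∎

### 5.2 Proof of Theorem 3.2

Under the hypotheses, $\varepsilon^2+\varepsilon\omega_n=o_{\mathbb P}(B^{-3/2})$. By (7) it suffices to study $\sqrt{2B^3}\,S$, and we do so with Theorem A.4. Put $\tilde Y=\sqrt{2B^3}\,Y$.

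The function $2BD^2$ is a probability density on $[0,1]$, symmetric about $\frac12$, and $|D(x)|\le1/(B\sin\pi x)$. So its mass concentrates equally at $0$ and $1$. Since $a_w(0)=1$ and $a_w(1)=0$,
$$2B^3\int_0^{B^{-2}}k_n^2\to\tfrac12. \tag{9}$$

We use the following observation. Let $A^n_v$ be adapted and uniformly bounded in $L^2(\Omega)$, with $\mathbb E[A^n_v\mid\mathscr F_{v-B^{-2}}]=0$. Then
$$\int_0^tA^n_v\chi_v\,dv\to0\ \text{ in }L^1(\Omega),\qquad\text{for every }\chi\in L^2(\Omega\times[0,1]). \tag{10}$$
To see this, note that the integral of $A^n$ over any interval has variance $O(B^{-2})$. This proves (10) for step functions with bounded random coefficients. The general case follows by density and Cauchy–Schwarz.

Apply (10) with $A^n=\tilde Y^j$. It shows that the brackets of $\sqrt{2B^3}\,S$ with $W$ and $\tilde W$ tend to zero. Next apply it with
$$A^n_v=\tilde Y^j_v\tilde Y^p_v-2B^3\int_{v-B^{-2}}^vk_n(v-u)^2c^{jp}_u\,du,\qquad\chi=c^{kq}.$$
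Together with (9) and the càdlàg property, this gives $\int_0^t\tilde Y^j\tilde Y^pc^{kq}\,dv\to\frac12\int_0^tc^{jp}c^{kq}\,dv$ in probability. Adding the four terms of the bracket,
$$2B^3\langle S^{jk},S^{pq}\rangle_t\to\int_0^t\big(c^{jp}_vc^{kq}_v+c^{jq}_vc^{kp}_v\big)\,dv .$$
So $\sqrt{2B^3}\,S$ converges stably to a conditionally Gaussian martingale with this covariance.

The linear term in (7) for $(j,k)=(1,2)$ is $\int_0^1\operatorname{tr}(\Lambda_u\,d\bar S_u)$, where $\bar S^{jk}=S^{jk}/\sqrt{V_jV_k}$. Its limit therefore has conditional variance $\mathcal V_t$. Consistency of $\hat{\mathcal V}_t$ follows from (4) and (8). If $|\rho|<1$, then $\bar c$ is positive definite. Since $\Lambda_u\neq0$ for $u\le t$, this gives $\mathcal V_t>0$. ∎

### 5.3 Proof of Theorem 3.3

We argue along an arbitrary sequence of models in $\mathcal P_H(K)$. Put
$$\tau_j=\int_0^{1/n}g_j^2,\qquad f_j(B)=\frac n{\tau_j}\,B^{-3/2}\,|G_j(2\pi iB^3)|^2 .$$
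Let $B_*$ be the largest $B\in\mathcal B_n$ with $f_1(B)\ge1$ and $f_2(B)\geq1$. Lemma A.1 gives
$$\beta_j\lesssim\tau_j/n,\qquad f_j(B)\gtrsim n^{2H+1}B^{-15/2},\qquad\Big(\frac B{B'}\Big)^{15/2}\lesssim\frac{f_j(B')}{f_j(B)}\lesssim\Big(\frac B{B'}\Big)^{3/2}\quad(B\le B'). \tag{11}$$
Since $\max\mathcal B_n$ is of order $n^{4/15}$, it follows that $B_*\gtrsim n^{2(2H+1)/15}$. It therefore suffices to prove
$$\tilde C_t-C_t=O_{\mathbb P}(B_*^{-3/2}). \tag{12}$$

*Deterministic choices near $B_*$.* Fix $k\in\mathbb Z$ and let $B=2^kB_*\in\mathcal B_n$. By Lemma A.1, $|G_j(i\xi_b)|\gtrsim|G_j(i\xi_B)|\,B/(b+B)$. With (11), this shows that (3) holds with a constant depending on $k$. Also $\omega_n=O_{\mathbb P}(n^{-1/5})=O_{\mathbb P}(B^{-3/4})$. So (4) gives the rate $B_*^{-3/2}$ for each such $B$. It remains to show that $\log(\hat B/B_*)$ is tight.

*The realised variance.* By (2), $\mathbb E\,\mathrm{RV}_j\lesssim n\tau_j$. For a lower bound, split the $l$-th increment as $a_l+m_l$. Here $m_l=\int_{t_{l-1}}^{t_l}g_j(t_l-u)\,dM^j_u$ and $a_l$ is $\mathscr F_{t_{l-1}}$-measurable. Both have $L^4$ norm $O(\sqrt{\tau_j})$.

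The martingale sums $\sum a_lm_l$ and $\sum\big(m_l^2-\int_{t_{l-1}}^{t_l}g_j(t_l-u)^2c^{jj}_udu\big)$ have $L^2$ norm $O(\sqrt n\,\tau_j)$. The integrals in the second sum add up to $n\tau_j(V_j+O(\omega_n))$. Hence $\mathrm{RV}_j\ge n\tau_jV_j/2$ with probability tending to one.

*Small values of $\hat B$.* Let $k\ge1$ and $B=2^{-k}B_*$. By Lemma 5.3 and (11), with probability tending to one,
$$B^{-3/2}P^j(B)\ge\tfrac12V_jf_j(B)\,\tau_j/n\gtrsim2^{3k/2}\tau_j/n .$$
Markov's inequality for $\mathrm{RV}_j$ gives $\limsup_n\mathbb P(\hat B<2^{-k}B_*)\lesssim2^{-3k/2}$.

*Large values of $\hat B$.* If $2B_*\notin\mathcal B_n$, then $\hat B\le B_*$. Otherwise $f_j(2B_*)<1$ for some $j$. For this $j$ and every $B>B_*$ in $\mathcal B_n$, the first part of Lemma 5.1 and (11) give
$$\mathbb E\big[B^{-3/2}P^j(B)\big]\lesssim B^{-3/2}\big(|G_j(2\pi iB^3)|^2+\beta_j\big)\lesssim\frac{\tau_j}n\Big(\frac{B_*}B\Big)^{3/2}.$$
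Apply Markov's inequality, sum over $B>2^kB_*$, and use the lower bound on $\mathrm{RV}_j$. This gives $\limsup_n\mathbb P(\hat B>2^kB_*)\lesssim2^{-3k/2}$. ∎

### 5.4 Proof of Theorem 3.4

We construct two moving averages, indexed by $\vartheta\in\{1,\vartheta'\}$, whose observations cannot be told apart. The absolute constants $\vartheta'\in(1,2]$ and $\gamma\in(0,1]$ are fixed below. Put
$$y=n^{-H-1/2},\qquad\lambda=\gamma y^{-4/5},\qquad\eta=y\lambda=\gamma y^{1/5},\qquad u=\vartheta\eta .$$
Then $ny\ge1$, $\lambda/n\le\eta$ and $\eta^4\lambda=\gamma^5$. For large $n$ we also have $y\le1/\lambda\le\eta^3$. Implied constants in this subsection are absolute.

The correlation and the kernels are
$$\rho=\tfrac12\big(1-\tfrac18u^2\big),\qquad g_j=s_j+k_j,$$
where
$$s_1(x)=e^{-x},\qquad s_2(x)=\tfrac12e^{-x}+qe^{-\lambda x},\qquad q=\tfrac12\big(1-u+\tfrac54u^2\big),\qquad k_j(x)=ny\,\psi_j(nx).$$
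The functions $\psi_j$ will be convex and vanish on $[1,\infty)$. Thus $k_j$ is a spike hidden inside one sampling interval.

#### 5.4.1 The spectrum of the sampled process

Write $\lambda_0=1$, $\lambda_1=\lambda$, $\rho_{jj}=1$ and $\rho_{12}=\rho_{21}=\rho$. Let $r^{jk}_l$ be $\rho_{jk}G_k(\lambda_l)$ times the coefficient of $e^{-\lambda_lx}$ in $s_j$. For $m\ge1$,
$$\mathbb E\big[X^j_{t_m}X^k_0\big]=\rho_{jk}\int_0^\infty s_j(t_m+x)g_k(x)\,dx=\sum_{l=0,1}r^{jk}_le^{-\lambda_lm/n}.$$
For $\varphi\in(-\pi,\pi)$ put
$$v=2n\tan\frac\varphi2,\qquad\mu_l=2n\tanh\frac{\lambda_l}{2n},\qquad\nu_l=1-\frac{\mu_l^2}{4n^2}.$$
The addition formula for $\coth$ gives
$$\sum_{m\ge1}e^{-m(\lambda_l/n+i\varphi)}=\frac{n\nu_l}{\mu_l+iv}+\frac{\mu_l}{4n}-\frac12 .$$
Hence the spectral density $F^{jk}(\varphi)=\sum_{m\in\mathbb Z}\mathbb E[X^j_{t_m}X^k_0]e^{-im\varphi}$ is
$$F^{jk}=\Upsilon^{jk}+n\sum_{l=0,1}\frac{A^{jk}_l-ivD^{jk}_l}{\mu_l^2+v^2}, \tag{13}$$
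where
$$A^{jk}_l=\nu_l\mu_l\big(r^{jk}_l+r^{kj}_l\big),\qquad D^{jk}_l=\nu_l\big(r^{jk}_l-r^{kj}_l\big).$$
Using $\sum_lr^{jk}_l=\rho_{jk}\langle s_j,g_k\rangle$, the constant term is
$$\Upsilon^{jk}=\rho_{jk}\Big[\langle k_j,k_k\rangle+\tfrac12\langle s_j,k_k\rangle+\tfrac12\langle k_j,s_k\rangle\Big]+\sum_l\frac{A^{jk}_l}{4n\nu_l}. \tag{14}$$
So the law of the observations depends on the spikes only through seven numbers. These are their Laplace transforms at $1$ and $\lambda$, and their Gram matrix. We first prescribe these numbers and then show that they are attained.

#### 5.4.2 Choice of the spikes

Let $\psi_1^0(x)=3(1-x)_+^2$ and $\psi^0_2(x)=4(1-x)_+^3$, both of which have integral one on $(0,\infty)$. We require the Laplace transform of $k_j$ to equal $y_j$ at $1$ and $y_j-e_j$ at $\lambda$, where
$$e_j=\frac{y(\lambda-1)}n\int_0^1x\psi_j^0(x)\,dx=O(\eta^2/\lambda),\qquad y_1=u/\lambda .$$
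We define $y_2$ by the condition $D^{12}_0+D^{12}_1=0$, that is,
$$\frac q{1+\lambda}+y_2-\frac{y_1}2=\frac{\nu_1}{\nu_0}\,q\Big(\frac1{1+\lambda}+y_1-e_1\Big).$$

Write $a\equiv a'$ if $a-a'$ is the sum of an $O(\eta^2)$ term that does not depend on $\vartheta$ and an $O(\eta^3)$ term. We have $\nu_l\equiv1$, $\mu_l/\lambda_l\equiv1$ and $\lambda e_j\equiv0$. Therefore $\lambda y_2\equiv\frac u2+qu\equiv u-\frac12u^2$, and
$$G_1(1)\equiv\tfrac12,\qquad G_2(1)\equiv\tfrac14,\qquad\lambda G_1(\lambda)\equiv1+u,\qquad\lambda G_2(\lambda)\equiv\tfrac12+\tfrac q2+\lambda y_2\equiv\tfrac34\big(1+u-\tfrac14u^2\big).$$
Multiplying out,
$$A^{11}_0\equiv1,\quad A^{11}_1=0,\quad A^{22}_0\equiv\tfrac14,\quad A^{22}_1\equiv\tfrac34,\quad A^{12}_0\equiv\tfrac14\big(1-\tfrac18u^2\big),\quad A^{12}_1\equiv\tfrac14\big(1+\tfrac18u^2\big).$$
Let $\partial$ denote the difference between the two models. Since $D^{jj}_l=0$ and $D^{12}_1=-A^{12}_1/\mu_1$, we obtain for all $j,k$
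$$\partial\big(A^{jk}_0+A^{jk}_1\big)=O(\eta^3),\qquad\partial A^{jk}_1=O(\eta^2),\qquad\partial D^{jk}_1=-\partial D^{jk}_0=O(\eta^2/\lambda). \tag{15}$$

Next, $y_j/y=\vartheta+O(\eta)$, so (14) becomes
$$\frac{\Upsilon^{jk}}{ny^2}=\rho_{jk}\Big[\langle\psi_j,\psi_k\rangle+\frac{\vartheta+O(\eta)}{ny}\Big]+\frac1{4n^2y^2}\sum_l\frac{A^{jk}_l}{\nu_l}.$$
Everything here except $\langle\psi_j,\psi_k\rangle$ has already been prescribed. For $\vartheta=1$ we require $\langle\psi_j,\psi_k\rangle=\langle\psi^0_j,\psi^0_k\rangle$. For $\vartheta=\vartheta'$ we require the values that make $\partial\Upsilon=0$. Since $ny\ge1$, these are within $\vartheta'-1+O(\eta)$ of the former.

The seven requirements prescribe the value of
$$\Psi_n(\psi_1,\psi_2)=\Big(\int\psi_je^{-x/n}dx,\ \ \frac n{\lambda-1}\int\psi_j\,(e^{-x/n}-e^{-\lambda x/n})\,dx,\ \ \langle\psi_j,\psi_k\rangle\Big)_{j\le k}\in\mathbb R^7 .$$
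Put $\Psi(\psi_1,\psi_2)=(\int\psi_j,\int x\psi_j,\langle\psi_j,\psi_k\rangle)_{j\le k}$. The prescribed value lies within $O(\vartheta'-1+\eta)$ of $\Psi(\psi_1^0,\psi_2^0)$.

The functions $1,x,\psi_1^0,\psi_2^0$ are linearly independent on $(0,\frac12)$. Choose a four-dimensional space $\mathcal E\subset C_c^\infty(0,\frac12)$ on which they define independent functionals, and restrict to $\psi_j\in\psi_j^0+\mathcal E$. Then $\Psi$ has a surjective derivative at $(\psi^0_1,\psi^0_2)$. Also $\Psi_n\to\Psi$ in $C^1$ on bounded sets, because $\lambda/n\to0$.

On a small fixed neighbourhood of $(\psi_1^0,\psi_2^0)$, both $\psi_j$ are convex and bounded by $5$. By the inverse function theorem, for large $n$ the image of this neighbourhood under $\Psi_n$ contains a ball of fixed radius around $\Psi(\psi_1^0,\psi_2^0)$. So all requirements can be met once $\vartheta'$ is fixed close enough to $1$.

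The resulting kernels are convex, with $\|g_j\|\le6$ and $G_j(1)\ge\frac14$. For $\Delta\le1$,
$$\int_0^\Delta g_j^2\le2\Delta+50\,n^{-2H}\min(1,n\Delta)\le52\,\Delta^{2H}.$$
Thus they belong to $\mathcal C_H(8)$.

#### 5.4.3 Distance between the two models

Put
$$f(\varphi)=n\Big(y^2+\frac1{\mu_0^2+v^2}\Big).$$
For $j=k$ all terms in (13) and (14) are nonnegative, so $F^{jj}\gtrsim f$. Also $|F^{12}|\le\rho\sqrt{F^{11}F^{22}}$ and $\rho\le\frac12$. Hence $F\gtrsim f\,\mathrm{Id}$ as matrices.

By (13), (15) and $\partial\Upsilon=0$,
$$\frac{\partial F^{jk}}n=\frac{\partial(A^{jk}_0+A^{jk}_1)}{\mu_0^2+v^2}-\frac{(\partial A^{jk}_1-iv\,\partial D^{jk}_1)(\mu_1^2-\mu_0^2)}{(\mu_0^2+v^2)(\mu_1^2+v^2)},$$
and therefore
$$\frac{|\partial F^{jk}|}f\lesssim\frac{\eta^3}{1+y^2v^2}+\frac{\eta^2\lambda}{\lambda+|v|}.$$
Since $n\,d\varphi\le dv$,
$$n\int_{-\pi}^\pi\frac{|\partial F^{jk}|^2}{f^2}\,d\varphi\lesssim\frac{\eta^6}y+\eta^4\lambda\lesssim\gamma^5 .$$

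With $\zeta=e^{-i\varphi}$ and $\varrho=e^{-1/n}$ we have
$$\frac1{\mu_0^2+v^2}=\frac{(1+\varrho)^2\,|1+\zeta|^2}{16n^2\,|1-\varrho\zeta|^2}.$$
By the Fejér–Riesz theorem, $f$ has the form required in Lemma A.3. For small fixed $\gamma$, that lemma shows that the two laws of the observations are at total variation distance at most $\frac14$.

The two correlations differ by
$$\frac{(\vartheta'^2-1)\,\eta^2}{16}=\frac{(\vartheta'^2-1)\,\gamma^2}{16}\;n^{-(2H+1)/5}.$$
An estimator with error less than half this gap identifies the model. So in one of the two models the error is at least half the gap with probability at least $\frac12(1-\frac14)>\frac13$. ∎

## Appendix A Background results

### A.1 Convex kernels

Estimates of the following kind go back to Shea and Wainger (1975).

**Lemma A.1.** Let $g\in L^2(0,\infty)$ be convex and nonzero. Then $G$ and $G'$ extend continuously to $\{\operatorname{Re}z\ge0,\ z\ne0\}$. On this set, with absolute constants,
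$$|zG'(z)|\lesssim|G(z)|,\qquad|G(z)|\asymp m(|z|),$$
where $m(r)$ is decreasing and $rm(r)$ is increasing. In particular, $|G(z)|\gtrsim G(1)/|z|$ for $|z|\ge1$, and all kernels in $\mathcal C_0(K)$ are $K'$-regular for some $K'$ depending on $K$. Moreover $\beta\lesssim n^{-1}\int_0^{1/n}g^2$.

*Proof.* Write $g(x)=\int(a-x)_+\,\mu(da)$ with $\mu=g''\geq0$. Then $G(z)=\int a^2E(az)\,\mu(da)$, where
$$E(z)=\int_0^1(1-x)e^{-zx}dx=\frac{e^{-z}-1+z}{z^2}.$$
For $p\ge0$ the function $(1-x)_+e^{-px}$ is convex and decreasing. Its cosine transform is therefore nonnegative, and its sine transform is positive at positive frequencies. So $E$ maps the closed first quadrant into the closed fourth quadrant and has no zero there.

At infinity, $E(z)\sim1/z$ and $zE'(z)=O(1/|z|)$. Hence $|E(z)|\asymp1/(1+|z|)$ and $|zE'(z)|\lesssim|E(z)|$. Since the integrand stays in one quadrant, $|G(z)|\asymp\int a^2|E(az)|\,\mu(da)$. This proves the claims on $G$, with $m(r)=\int a^2(1+ar)^{-1}\mu(da)$. Continuity follows by dominated convergence.

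Finally, $R(\Delta)=\pi^{-1}\int_{\mathbb R}|G(i\xi)|^2(1-\cos\xi\Delta)\,d\xi$. For $\xi\ge n$, the average of $1-\cos\xi\Delta$ over $\Delta\in[0,2/n]$ is at least $\frac12$. Now apply (2). ∎

### A.2 The gain–phase relation

**Lemma A.2.** Let $g$ be $K$-regular and put $\ell(u)=\log|G(iu)|$. For $\xi\ge2K$,
$$\theta:=\operatorname{Im}\log G(i\xi)=\frac{2\xi}\pi\int_K^\infty\frac{\ell(u)-\ell(\xi)}{u^2-\xi^2}\,du+O\Big(\frac{\log\xi}\xi\Big).$$

*Proof.* By (1), $|\theta|\le K\pi/2$. The function
$$\frac{\log G(z)-\ell(\xi)-\theta z/\xi}{z^2+\xi^2}$$
is holomorphic inside $\mathbb D_K$. It is continuous on $\mathbb D_K$, because the numerator is $C^1$ and vanishes at $\pm i\xi$. Integrate it around the boundary of $\mathbb D_K\cap\{|z|\le R\}$ and let $R\to\infty$.

By (1), the large arc contributes $-i\pi\theta/\xi$ in the limit, and the small arc contributes $O(\xi^{-2}\log\xi)$. On the imaginary axis the imaginary part of the function is odd, so the axis contributes
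$$2i\int_K^\infty\frac{\ell(u)-\ell(\xi)}{u^2-\xi^2}\,du .$$
By Cauchy's theorem the three contributions add up to zero. ∎

### A.3 Distance between stationary Gaussian samples

**Lemma A.3.** Let $f=|P(\zeta)|^2/|1-\varrho\zeta|^2$, where $\zeta=e^{-i\varphi}$, $\varrho=e^{-1/n}$ and $P$ is a polynomial of degree at most one. Consider two centred stationary bivariate Gaussian sequences with spectral densities $F\gtrsim f\,\mathrm{Id}$ and $F+\partial F$. If
$$n\sum_{j,k}\int_{-\pi}^\pi|\partial F^{jk}/f|^2d\varphi$$
is small enough, then the laws of $n+1$ consecutive terms are at total variation distance at most $\frac14$.

*Proof.* Write $T(\cdot)$ for Toeplitz matrices of order $n+1$, and put $\mathcal M=T(F)^{-1/2}T(\partial F)T(F)^{-1/2}$. Since $T(F)\gtrsim T(f)\otimes\mathrm{Id}$,
$$\|\mathcal M\|_{HS}^2\lesssim\sum_{j,k}\big\|T(f)^{-1/2}T(\partial F^{jk})T(f)^{-1/2}\big\|_{HS}^2 .$$
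Let $\pi_0,\dots,\pi_n$ be the orthonormal polynomials in $\zeta$ for the measure $f\,d\varphi/2\pi$. By Bessel's inequality, each summand is at most
$$\frac1{2\pi}\int_{-\pi}^\pi|\partial F^{jk}/f|^2\sum_{a=0}^n|\pi_a|^2f\,d\varphi .$$
The functions $\pi_aP/(1-\varrho\zeta)$ are orthonormal for $d\varphi/2\pi$. They lie in the span of the orthonormal system
$$1,\ \zeta,\ \dots,\ \zeta^n,\ \frac{\sqrt{1-\varrho^2}\,\zeta^{n+1}}{1-\varrho\zeta}.$$
Hence $\sum_a|\pi_a|^2f\le n+1+(1+\varrho)/(1-\varrho)\lesssim n$, and we may assume $\|\mathcal M\|_{HS}\le\frac12$.

The Kullback–Leibler divergence is $\frac12\sum(x-\log(1+x))$, summed over the eigenvalues $x$ of $\mathcal M$. It is thus at most $\frac18$, and Pinsker's inequality completes the proof. ∎

### A.4 Stable convergence

**Theorem A.4 (a special case of Jacod, 1997, Theorem 2.1).** Let $S^n$ be vector-valued stochastic integrals on $[0,1]$ with respect to an $\mathscr F_t$-Brownian motion $\mathbf W$. Suppose that, for every $t$, $\langle S^n,\mathbf W\rangle_t\to0$ and $\langle S^n,S^n\rangle_t\to\int_0^t\Pi_v\,dv$ in probability, with $\Pi$ adapted and càdlàg. Then $S^n$ converges stably in law to a continuous process which, conditionally on $\mathscr F$, is a centred Gaussian martingale with covariance $\int_0^t\Pi_v\,dv$.
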